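# Learning $k$-qubit Operators with Delayed Labels: The Trade-off Between Samples and Quantum Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Heidari and Szpankowski for learning a classifier on $k$ out of $d$ qubits measures its training states without looking at their labels. We determine how far any algorithm of this kind can be improved. The learner may apply an arbitrary joint operation to all its training states and keep unlimited classical data and $m$ qubits. Only then does it receive the labels.

Let the excess loss $\epsilon$ be below an absolute constant, and let $C_0^k\le d\le \exp(2^{o(k)})$ for an absolute constant $C_0$. Without quantum storage, the sample complexity is $\Theta(10^k/\epsilon^2)$. Thus single-qubit Pauli measurements are optimal, and the rate $O(k4^k\log d/\epsilon^2)$ stated for them cannot hold. With $m=d\mu^k/\epsilon^2$, the sample complexity is $\lambda(\mu)^{k+o(k)}/\epsilon^2$, and we find $\lambda(\mu)$ for every $\mu\neq4$. It equals $10$ up to $\mu\approx3.72$, decreases to about $9.118$ as $\mu$ approaches $4$, and then jumps to $4$. The lower bound combines (i) a Fisher information inequality for noisy labels; (ii) a de Finetti argument across qubit positions; and (iii) a bound on Pauli coefficients under positive partial transposes.

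## 1. Introduction

Quantum training data are expensive to keep, and their labels may come later, from a slow experiment or a distant party. It is therefore attractive to measure the states on arrival and to use the labels only in classical post-processing.

Heidari and Szpankowski (2023) take this approach to learning $k$-qubit operators, the quantum analogue of juntas. Their Algorithm 1 measures every qubit in a random Pauli basis. It then combines the outcomes with the labels to estimate Pauli coefficients. They state that $O(k4^k\log d/\epsilon^2)$ samples suffice, and they give the classical lower bound $\Omega(k\log(d/k)/\epsilon^2)$.

There are two natural ways to strengthen such a learner while it waits for the labels. It could measure many samples jointly, which in state tomography saves a factor exponential in the number of qubits. It could also compress part of the data into a quantum memory. We ask what these two resources are worth.

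**Contributions:** We allow arbitrary joint processing and $m$ qubits of storage. Our results hold for every $\epsilon$ below an absolute constant when $d\ge C_0^k$, that is, when $k$ is at most a small multiple of $\log d$. The lower bound also holds, up to a factor $\sqrt k$, for all $d\ge2k$ when $\epsilon$ is at most a small multiple of $3^{-k}$.

We prove a family of lower bounds, one for each Pauli weight (Theorem 1). A simple algorithm matches them in the exponent when $\log d=2^{o(k)}$ (Theorem 2 and Corollary 1). It stores some samples untouched and measures the rest in random Pauli bases. In this range, the consequences are as follows.

- Without storage, joint measurements improve on single-qubit Pauli measurements by at most a constant factor. Both need $\Theta(10^k/\epsilon^2)$ samples.
- Room for $3.72^k/\epsilon^2$ whole samples does not change the base $10$.
- Room for $\mu^k/\epsilon^2$ samples, for any fixed $\mu<4$, leaves the base above $9.118$. The base $4$ requires a memory essentially as large as the raw training set.

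### 1.1 Related Works

The learning model is that of Heidari, Padakandla and Szpankowski (2021). Heidari and Szpankowski (2024) extend the shadow-based learner to general concept classes, and Das and Magner (2026) compare entangled and single-copy learning rules. Yu (2020) learns all $k$-qubit marginals from $O(10^kk\log d/\epsilon^2)$ Pauli measurements. For junta states, Bao and Escudero Gutiérrez (2024) prove the bounds $O(12^k\log d/\epsilon^2)$ and $\Omega((4^k+\log d)/\epsilon^2)$.

The closest lower bound is due to Acharya et al. (2025b). They show that $k$-qubit tomography needs $\Omega(10^k/(\sqrt k\epsilon^2))$ copies if every qubit of every copy is measured separately. We borrow their ideas of perturbing along high-weight Pauli operators and of controlling the perturbation by sharp matrix concentration. Our learner, in contrast, may entangle all qubits of all samples. The number $9.118$ occurs as a non-tight bound in Acharya et al. (2025a); here it is an exact limit.

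For general single-copy measurements, $k$-qubit tomography costs $\Theta(8^k/\epsilon^2)$ (Chen et al., 2023). Known trade-offs limit the number of copies measured together (Chen, Li and Liu, 2024; Keskin et al., 2026) or the memory between consecutive copies (Chen et al., 2021). We limit the memory at one moment only, as in bounded-storage cryptography (Damgård et al., 2005) and state discrimination with post-measurement information (Ballester et al., 2008). Gyurik et al. (2023) prove limitations of measure-first learners for a different task. There, each example is measured separately, and the test state must also be measured first.

## 2. Model Formulation

**Notations:** The Pauli matrices are $\sigma^0=I,\sigma^1,\sigma^2,\sigma^3$. The weight $|P|$ of a Pauli string is the size of its support. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\tau$ for the normalized trace. The transpose of $A$ on a set $U$ of qubits is $A^{\mathsf T_U}$. We call $A$ *fully PPT* if $A^{\mathsf T_U}\succeq0$ for every $U$. Entropy $H$ and mutual information $\mathrm I$ are in nats. Define

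$$N_j=\binom kj3^j,\qquad N_{>w}=\sum_{j>w}N_j,\qquad S_w=\sum_{j=1}^w3^jN_j .$$

Thus $N_j$ counts the $k$-qubit Pauli strings of weight $j$, and $S_k=10^k-1$.

The *Pauli measurement* of a qubit has outcomes $(\alpha,s)\in\{1,2,3\}\times\{\pm1\}$ and effects $(I+s\sigma^\alpha)/6$. Applied to $k$ qubits, it yields the unbiased estimate $\hat\rho=\bigotimes_{l}(I+3s_l\sigma^{\alpha_l})/2$ of their state (Huang et al., 2020). Note that $\|\hat\rho\|_1=3^k$.

### 2.1 Quantum Learning Model with Delayed Labels

An instance consists of label probabilities $p_\pm$ and $d$-qubit states $\rho_\pm$. A sample is a pair $(\rho_y,y)$ with $y\sim p$. A predictor is a measurement $\{(I\pm O)/2\}$ with $O$ Hermitian and $\|O\|\le1$. With $F=p_+\rho_+-p_-\rho_-$, its probability of error is $\frac12-\frac12\operatorname{tr}(OF)$. The least error of a predictor acting on $k$ qubits is therefore

$$\mathsf{opt}_k=\tfrac12-\tfrac12\max_{|J|=k}\|F_J\|_1,$$

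where $F_J$ is the partial trace of $F$ onto $J$.

**Definition 1.** An *$(n,m)$-learner* receives the states of $n$ independent samples, without their labels. It applies an arbitrary channel $\mathcal E$ to these $nd$ qubits. The output consists of a classical register $\mathsf C$ of any finite size and an $m$-qubit register $\mathsf M$. The learner then receives all the labels, measures $\mathsf{CM}$, and outputs a predictor. It is *$\epsilon$-accurate* if, on every instance, this predictor has error at most $\mathsf{opt}_k+\epsilon$ with probability at least $2/3$. The least $n$ for which such a learner exists is denoted $n^*(m)$.

The output may act on all $d$ qubits. The algorithm of Heidari and Szpankowski is an $(n,0)$-learner. An $(n,nd)$-learner can store everything, so it is unrestricted.

**Example 1.** Joint measurements can be useful without labels. A Bell measurement on two samples measures $P\otimes P$ for all Pauli strings $P$ at once. Multiplying by the two labels afterwards gives a $\pm1$ estimate of each $\operatorname{tr}(PF)^2$. A lower bound must account for such nonlinear information, of every degree up to $n$.

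## 3. Main Results

**Theorem 1.** There are absolute constants $c,C_0>0$ such that the following holds for every $\epsilon$-accurate $(n,m)$-learner and every integer $w$ with $2k/3\le w\le k$.

(a) If $d\ge C_0^k$ and $\epsilon\le c$, then

$$n+3^w\,\frac{km}{d}\ \ge\ c\,\frac{S_w}{\epsilon^2}.$$

(b) If $d\ge2k$ and $\epsilon\le c3^{-k}$, the same inequality holds with $\sqrt k\,n$ in place of $n$.

**Theorem 2.** Let $1\le k\le d$, $0<\epsilon<1$ and $L=k\ln(4d)$. There are $\epsilon$-accurate learners that output $k$-qubit predictors and use the following resources.

(a) $n=O\big((10^k+4^kL)/\epsilon^2\big)$ and $m=0$, with Pauli measurements only.

(b) $n=O\big((S_w+4^k)L^2/\epsilon^2\big)$ and $m=O\big(dN_{>w}L^2/\epsilon^2\big)$, for any $0\le w\le k$.

Taking $w=k$ in Theorem 1(a), we obtain

$$n^*(0)=\Theta(10^k/\epsilon^2)\qquad\text{for } C_0^k\le d\le2^{2^k}\text{ and }\epsilon\le c .$$

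To describe the whole trade-off, let $\nu(\alpha)=3^\alpha\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}$. On $[3/4,9/10]$ this function decreases from $4$ to $\mu_0=10\cdot3^{-9/10}\approx3.7204$.

**Corollary 1.** Fix $\mu>0$ with $\mu\ne4$. Let $k\to\infty$, with $d$ and $\epsilon$ satisfying either hypothesis of Theorem 1 and $\log d=2^{o(k)}$. For $m=\lfloor d\mu^k/\epsilon^2\rfloor$, we have $n^*(m)=\lambda(\mu)^{k+o(k)}/\epsilon^2$, where

$$\lambda(\mu)=\begin{cases}10,&\mu\le\mu_0,\\ 3^\alpha\mu,&\mu=\nu(\alpha)\text{ with }3/4<\alpha<9/10,\\ 4,&\mu>4.\end{cases}$$

For instance, $\lambda(3.9)\approx9.84$. The left limit of $\lambda$ at $4$ is $4\cdot3^{3/4}\approx9.118$.

**Remark 1.** At $d=\lceil C_0^k\rceil$, Theorem 1 of Heidari and Szpankowski (2023) would give $n^*(0)=O(k^24^k/\epsilon^2)$. Its guarantee for their algorithm therefore fails for large $k$. Their Chernoff bound treats the single-sample estimates as bounded by one, whereas the estimate for a Pauli string $P$ has second moment $3^{|P|}$. Theorem 2(a) recovers their rate when $\log d\ge2.5^k$. Theorem 2(b), with $w=0$, recovers it up to a factor $L$ by storing the samples.

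Sections 3.1–3.4 develop the lower bound. Section 3.5 completes its proof and gives the algorithm.

### 3.1 Hard Instances and Fisher Information

Let $J=(J_1,\dots,J_k)$ be a tuple of distinct positions in $[d]$. For an operator $A$ on $k$ qubits, let $A^J$ be its placement on these positions. Given a traceless Hermitian $\Theta=\sum_P\theta_PP$ on $k$ qubits with $\|\Theta\|\le1$, consider the instance

$$p_\pm=\tfrac12,\qquad\rho_\pm=2^{-d}(I\pm\Theta^J)^{\mathsf T}.\tag{1}$$

Let $\Psi$ be the normalized Choi state of $\mathcal E$, on registers $\mathsf{ACM}$. We view $\mathsf A$ as an $n\times d$ array of qubits, with one *row* per sample and one *column* per position. Since $\operatorname{tr}_{\mathsf A}[(A\otimes I)\Psi]=2^{-nd}\mathcal E(A^{\mathsf T})$,

$$2^{-n}\,\mathcal E\Big(\bigotimes_i\rho_{y_i}\Big)=\operatorname{tr}_{\mathsf A}\Big[\Big(\bigotimes_i\frac{I+y_i\Theta^J}{2}\otimes I\Big)\Psi\Big].\tag{2}$$

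We may therefore think of the learner as preparing a fixed state $\Psi$. The labels arise by measuring each row with $\{(I\pm\Theta^J)/2\}$.

For a family $X=(X(y))_y$ of Hermitian operators on $\mathsf{CM}$, let $\langle X\rangle$ be the sum over $y$ of the trace of $X(y)$ against (2). The Fisher information $\mathcal F_P(J,\Theta)$ is the least number such that

$$\big(\partial\langle X\rangle/\partial\theta_P\big)^2\le\mathcal F_P(J,\Theta)\,\langle X^2\rangle\quad\text{for all }X.$$

Let $\bar{\mathcal F}_j(\Theta)$ be its average over a uniform $J$ and a uniform $P$ of weight $j$.

**Lemma 1.** There is an absolute constant $K$ with the following property. Suppose that $2k/3\le w\le k$, that $K\epsilon\le1/16$, and that the learner is $\epsilon$-accurate. Then there exist $\Theta$ and $1\le j\le w$ with

$$\max_U\|\Theta^{\mathsf T_U}\|\le K\epsilon\qquad\text{and}\qquad3^j\,\bar{\mathcal F}_j(\Theta)\ge\frac{S_w}{(400\epsilon)^2}.$$

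The proof is in Appendix A. The bound on all partial transposes is what will let us handle constant $\epsilon$.

### 3.2 From Fisher Information to Entropy

A *parent* of $\Theta$ is a measurement $\{\Gamma_z\}$ on $k$ qubits, together with numbers $a(z)\in[-\frac12,\frac12]$, such that $\sum_za(z)\Gamma_z=2\Theta$. We use two parents.

- The *binary parent* has $\Gamma_{\pm}=(I\pm4\Theta)/2$ and $a(\pm)=\pm\frac12$. It exists when $\|\Theta\|\le\frac14$.
- The *Pauli parent* applies the Pauli measurement to each qubit and sets $a=2\operatorname{tr}(\Theta\hat\rho)$. It exists when $\|\Theta\|\le\frac143^{-k}$.

Fix a parent and a set $\mathcal T$ of rows. Apply the parent to positions $J$ of each row in $\mathcal T$, and let $z$ be the list of outcomes. For $i\notin\mathcal T$, let $s$ be the outcome of measuring $P^J$ on row $i$. Put

$$\Delta_i(\mathcal T,J,P)=\ln2-H(s\mid z\,\mathsf{CM}).$$

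**Lemma 2.** For any parent and a uniformly random $\mathcal T\subseteq[n]$,

$$\mathcal F_P(J,\Theta)\le11\;\mathbb E_{\mathcal T}\sum_{i\notin\mathcal T}\Delta_i(\mathcal T,J,P).$$

*Proof.* Set $a_i=a(z_i)$ for $i\in\mathcal T$ and $a_i=0$ otherwise. Given $(\mathcal T,z)$, draw independent signs $y_i$ with means $a_i$. This implements $\{(I\pm\Theta^J)/2\}$ on every row, so it reproduces (2).

Let $\omega$ be the state of $\mathsf{CM}$ and the unmeasured rows, given $(\mathcal T,z)$. For a family $X$, define

$$Y_i=\tfrac12\,\mathbb E\big[X(y)|_{y_i=1}-X(y)|_{y_i=-1}\ \big|\ \mathcal T,z\big].$$

Differentiating (2) replaces the factor of one row $i$ by $y_iP^J/2$. The labels of the other rows can be generated as above, conditionally on the event $i\notin\mathcal T$, which has probability $\frac12$. Writing $P_i^J$ for $P^J$ on row $i$, we get

$$\frac{\partial\langle X\rangle}{\partial\theta_P}=2\,\mathbb E\sum_{i\notin\mathcal T}\operatorname{tr}\big[\omega\,(P^J_i\otimes Y_i)\big].\tag{3}$$

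Measure both $P_i^J$ and $Y_i$ on $\omega$, with outcomes $s$ and $v$. Cauchy–Schwarz, Pinsker's inequality and data processing give

$$\operatorname{tr}[\omega(P_i^J\otimes Y_i)]^2\le\mathbb E\big[\mathbb E[s|v]^2\big]\,\mathbb E[v^2]\le2\big(\ln2-H(s|\mathsf{CM})_\omega\big)\operatorname{tr}[\omega Y_i^2].\tag{4}$$

Given $(\mathcal T,z)$, the functions $(y_i-a_i)/\sqrt{1-a_i^2}$ are orthonormal. The coefficient of $X$ along the $i$th one is $\sqrt{1-a_i^2}\,Y_i$. Bessel's inequality, applied to $X(y)|\phi\rangle$ for each vector $\phi$, yields

$$\tfrac34\sum_iY_i^2\preceq\mathbb E[X(y)^2\mid\mathcal T,z].$$

Hence $\mathbb E\sum_i\operatorname{tr}[\omega Y_i^2]\le\frac43\langle X^2\rangle$. Substituting (4) into (3) and applying Cauchy–Schwarz proves the lemma, with constant $4\cdot2\cdot\frac43<11$. ∎

### 3.3 The Value of Quantum Storage

Fix a parent and a weight $j$. A *round* is the following experiment on an array with $n$ rows and $d'\ge d/2+k$ columns, for a given set $\mathcal T$.

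1. Draw a uniform tuple $J$ of $k$ distinct columns.
2. Apply the parent to positions $J$ of every row in $\mathcal T$.
3. For each row outside $\mathcal T$ in turn, draw a fresh uniform $P$ of weight $j$ and measure $P^J$ on that row.

We call each measurement in step 3 a *probe*. Let $s$ be its outcome, and let $R$ consist of everything drawn or observed before $s$, including its own $P$. The *bias* of the probe is $\mathbb E\big[\mathbb E[s|R]^2\big]$. Let $\kappa_j$ be the supremum of the bias over all probes, all $\mathcal T$, all $d'$, and all states of the array. This quantity does not involve the quantum memory.

**Lemma 3.** If $d\ge2k$, then $\bar{\mathcal F}_j(\Theta)\le11\,(n\kappa_j+4km/d)$.

*Proof.* Fix $\mathcal T$. Starting from $\Psi$, run $B=\lfloor d/2k\rfloor\ge d/4k$ rounds, each on the columns not selected earlier. At least $d/2+k$ columns are available in each round. For a probe with outcome $s$, let $R$ now also include $\mathsf C$ and the records of all earlier rounds. Then

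$$\ln2-H(s|R\,\mathsf M)=\big(\ln2-H(s|R)\big)+\mathrm I(s;\mathsf M|R).\tag{5}$$

We sum (5) over all probes.

A sign with mean $b$ has entropy at least $\ln2-b^2$. Given $\mathsf C$ and the earlier rounds, the available columns are in some fixed state. So the first term on the right is at most $\kappa_j$ for each probe.

By the chain rule, the second terms sum to at most the mutual information between $\mathsf M$ and the final classical record. This is at most $m\ln2$.

On the left, drop from $R$ everything except $\mathsf C$ and the current $J$, $z$ and $P$. This can only increase the conditional entropy. The discarded measurements act on other qubits, and the current $J$ is uniform. So a probe on row $i$ contributes at least $\mathbb E_{J,P}\Delta_i(\mathcal T,J,P)$. Therefore

$$B\sum_{i\notin\mathcal T}\mathbb E_{J,P}\,\Delta_i(\mathcal T,J,P)\le Bn\kappa_j+m.$$

Average over $\mathcal T$ and apply Lemma 2. ∎

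### 3.4 Bounding the Bias of a Probe

It remains to show that $\kappa_j$ is about $3^{-j}$, the value for a pure product state. The difficulty is that step 2 depends on $J$. By entanglement swapping, it can leave the probed row entangled on exactly these positions. We show that, up to a small error, this entanglement has positive partial transposes, and that such entanglement does not increase the bias.

The next inequality is familiar for separable states (Tran et al., 2015). Its proof uses state inversion, as in Rains (1999).

**Lemma 4.** If $\omega$ is a fully PPT state of $k$ qubits, then for every $V\subseteq[k]$,

$$\sum_{P:\ \operatorname{supp}P=V}\operatorname{tr}(\omega P)^2\le1.$$

In particular, $\operatorname{tr}(\omega P)^2$ has average at most $3^{-j}$ over the strings of weight $j$.

*Proof.* Let $\omega_U$ be $\omega^{\mathsf T_U}$ conjugated by $\sigma^2$ on each qubit of $U$. This map multiplies $P$ by $(-1)^{|U\cap\operatorname{supp}P|}$. Since $\omega_U\succeq0$,

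$$t(U):=2^k\operatorname{tr}(\omega\,\omega_U)=\sum_P(-1)^{|U\cap\operatorname{supp}P|}\operatorname{tr}(\omega P)^2\ge0.$$

For a uniform $U$, the sum in the lemma equals $\mathbb E[(-1)^{|U\cap V|}t(U)]$. This is at most $\mathbb E\,t(U)=1$. ∎

**Lemma 5.** Suppose that $\max_U\|\Theta^{\mathsf T_U}\|\le1/16$. For the binary parent,

$$\kappa_j\le3^{-j}+4k\sqrt{nk/d}.$$

The proof uses the conditioning method of Brandão and Harrow (2013) and a hybrid argument in the style of Li and Smith (2015). The parent need not be implementable by local measurements. It is enough that any *one* of its qubits can be measured first.

*Proof.* We may assume $d\ge4$, since otherwise the bound exceeds one. Fix a probe, on row $i$.

*Step 1: product columns.* Suppose that the columns in $J$ are in a state $\xi_1\otimes\dots\otimes\xi_k$, where each $\xi_l$ is an arbitrary $n$-qubit state. Before the probe, the other rows have been measured with effects $(I\pm4\Theta)/2$ or $(I\pm P)/2$, or not at all. All these effects are fully PPT. Let $E$ be their tensor product. The conditional state of row $i$ is proportional to

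$$\omega=\operatorname{tr}_{\text{rows}\ne i}\big[(\xi_1\otimes\dots\otimes\xi_k)(I\otimes E)\big].$$

Transposing the columns in $U$ gives

$$\omega^{\mathsf T_U}=\operatorname{tr}_{\text{rows}\ne i}\big[(\xi_1\otimes\dots\otimes\xi_k)^{\mathsf T_U}(I\otimes E^{\mathsf T_U})\big]\succeq0.$$

The probe's $P$ is fresh, so Lemma 4 bounds the bias by $3^{-j}$.

*Step 2: any one column can be measured first.* Fix $l\in[k]$. Let $\mathcal P_l$ apply the Pauli measurement to all $n$ qubits of column $J_l$. We claim that the record of the round can be generated by applying $\mathcal P_l$ and then acting on its outcomes and the other columns.

For a probe, draw a uniform support of size $j$ and apply the Pauli measurement to the $k$ qubits. Take $P$ to be the string of bases on that support, and $s$ the product of the signs there.

For the parent, write $\Theta=\sum_{\alpha=0}^3\sigma^\alpha\otimes\Theta_\alpha$, with the first factor on qubit $l$. Then $\|\Theta_\alpha\|\le\|\Theta\|$, and

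$$\frac{I\pm4\Theta}2=\sum_{\alpha=1}^3\sum_{s=\pm1}\frac{I+s\sigma^\alpha}6\otimes\frac{I\pm4(\Theta_0+3s\Theta_\alpha)}2 .$$

The last factors form a measurement because $16\|\Theta\|\le1$. This proves the claim.

*Step 3: conditioning.* Now let the array be in an arbitrary state. Put $h=\lfloor d/2\rfloor$. Draw uniform distinct columns $c_1,\dots,c_h$ outside $J$, and a uniform $t\in\{0,\dots,h-1\}$. Apply the Pauli measurement to every qubit of $c_1,\dots,c_t$. Let $W$ record $t$, these $t$ columns and their outcomes. These measurements do not change the distribution of the round's record. By Jensen's inequality, adding $W$ to $R$ can only increase the bias.

Write $x_c$ for the Pauli outcomes of column $c$, and $\mathsf A_{>l}$ for the qubits of columns $J_{l+1},\dots,J_k$. Exchanging $J_l$ and $c_{t+1}$ preserves the distribution of the chosen columns. Averaging over that choice and using the chain rule,

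$$\mathbb E\,\mathrm I(x_{J_l};\mathsf A_{>l}\mid x_{c_1},\dots,x_{c_t})=\frac1h\,\mathbb E\,\mathrm I(x_{c_1},\dots,x_{c_h};\mathsf A_{>l})\le\frac{nk\ln2}h .$$

Let $\xi$ be the state of the columns in $J$ given $(J,W)$, with subscripts denoting its marginals. The quantum Pinsker inequality gives

$$\mathbb E\,\tfrac12\big\|\mathcal P_l(\xi_{\ge l}-\xi_l\otimes\xi_{>l})\big\|_1\le\sqrt{\frac{nk\ln2}{2h}}\le\sqrt{\frac{nk}d}.\tag{6}$$

*Step 4: the hybrid.* Consider the states $\xi_1\otimes\dots\otimes\xi_{l-1}\otimes\xi_{\ge l}$ for $l=1,\dots,k$. The first is $\xi$, and the last has product columns. By Step 2 and (6), passing from $l$ to $l+1$ changes the distribution of $(W,R,s)$ by at most $\sqrt{nk/d}$ in total variation. Finally,

$$\mathbb E\big[\mathbb E[s|W,R]^2\big]=\max_{|f|\le1}\mathbb E\big[2sf(W,R)-f(W,R)^2\big].$$

The integrand lies in $[-3,1]$, so this quantity changes by at most $4k\sqrt{nk/d}$ along the hybrid. At the product end, it is at most $3^{-j}$ by Step 1. ∎

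The error in Lemma 5 grows with $n$. For very small $\epsilon$, where $n$ is large, we use the other parent.

**Lemma 6.** If $d\ge2k$, then for the Pauli parent,

$$\kappa_j\le\min\big\{2\sqrt j\,3^{-j},\ \ 3^{-j}+4k\sqrt{k/d}\big\}.$$

*Proof.* Fix a probe on row $i$. Apply the Pauli measurement to every qubit of all other rows, with outcome $x$. As in Step 2, the record $R$ can be generated from $x$, $J$, the probe's $P$, and independent randomness. By Jensen's inequality, the bias is at most $\mathbb E\operatorname{tr}(\omega_xP^J)^2$, where the conditional state $\omega_x$ of row $i$ is independent of $(J,P)$.

Lemma 5, applied with one row, $\mathcal T=\emptyset$ and $\Theta=0$, now gives the second bound.

For the first bound, note that $P^J$ is a uniform string of weight $j$ on $d'\ge2j$ qubits. Draw it by first choosing $2j$ qubits that contain its support. The squared Pauli expectations of a state on $2j$ qubits sum to at most $4^j$. The average is thus at most $4^j/\big(\binom{2j}j3^j\big)\le2\sqrt j\,3^{-j}$. ∎

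### 3.5 Algorithm and Proofs of the Main Theorems

**Proof of Theorem 1.** Take $c\le1/(16K)$, and let $\Theta$ and $j$ be given by Lemma 1. For any parent of $\Theta$, Lemma 3 yields

$$\frac{S_w}{(400\epsilon)^2}\le11\Big(3^j\kappa_j\,n+4\cdot3^w\frac{km}d\Big).\tag{7}$$

Suppose first that $K\epsilon\le\frac143^{-k}$. Then the Pauli parent exists. Lemma 6 gives $3^j\kappa_j\le2\sqrt k$, which proves (b). It also gives $3^j\kappa_j\le2$ when $d\ge16k^39^k$, which proves (a) for these $\epsilon$.

Otherwise, $1/\epsilon<4K3^k$. We may assume $n\le10^k/\epsilon^2$, since (a) is immediate if not. Hence $n\le16K^290^k$. For a large enough $C_0$, the hypothesis $d\ge C_0^k$ then implies $d\ge16k^39^kn$. Lemma 5 gives $3^j\kappa_j\le2$ for the binary parent, and (7) proves (a). ∎

The lower bound suggests how to use the memory. Strings of very high weight have the noisiest Pauli estimates, but there are comparatively few of them. We reserve the stored samples for these strings, using the following result.

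**Fact 1** (Grewal et al., 2026, Theorem 1.1; also Jeronimo et al., 2026). Given $Q$ observables of norm at most one, a joint measurement on $O(\log Q\,\log(Q/\delta)/\gamma^2)$ copies of a state estimates all their expectations to within $\gamma$, with probability at least $1-\delta$.

**Algorithm 1** (parameters $w,n_0,n_1$).

1. Apply the Pauli measurement to every qubit of $n_0$ samples. Store $n_1$ further samples. Receive the labels.
2. For $|P|\le w$, estimate $f_P=\operatorname{tr}(PF)$ by the average $\hat f_P$ of $y_i\operatorname{tr}(P\hat\rho_i)$ over the measured samples.
3. Append to each stored sample its label, as an eigenstate of $\sigma^3$. For $w<|P|\le k$, obtain $\hat f_P$ by applying Fact 1 to the observables $P\otimes\sigma^3$.
4. For each set $J$ of $k$ qubits, form $\hat F_J=2^{-k}\sum_{\operatorname{supp}P\subseteq J}\hat f_PP$. Choose $\hat J$ maximizing $\|\hat F_J\|_1$, and output $O=\operatorname{sign}(\hat F_{\hat J})$.

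Step 4 is the predictor of Heidari and Szpankowski (2023).

**Proof of Theorem 2.** Let $Z_J=\|\hat F_J-F_J\|_1$. If every $Z_J\le\epsilon$, then $\operatorname{tr}(OF)\ge\max_J\|F_J\|_1-2\epsilon$, so the excess error is at most $\epsilon$. By Cauchy–Schwarz and Parseval's identity,

$$Z_J^2\le\sum_{\operatorname{supp}P\subseteq J}(\hat f_P-f_P)^2.\tag{8}$$

Each term $y_i\operatorname{tr}(P\hat\rho_i)$ has mean $f_P$, second moment $3^{|P|}$, and magnitude at most $3^{|P|}$.

(a) Take $w=k$, $n_0=n$ and $n_1=0$. By (8), $\mathbb EZ_J\le\sqrt{10^k/n}$. Moreover, $Z_J$ is the supremum, over Hermitian $A$ on $J$ with $\|A\|\le1$, of the centered empirical mean of $y_i\operatorname{tr}(A\hat\rho_i)$. These variables have magnitude at most $3^k$. Their second moment is at most $4^k$, by the shadow-norm bound for $k$-local observables of Huang et al. (2020).

Bousquet's (2002) inequality states that a supremum $Z$ of centered empirical means, with summands bounded by $b$ and of variance at most $v$, satisfies

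$$Z\le2\,\mathbb EZ+\sqrt{2vt/n}+4bt/(3n)$$

with probability at least $1-e^{-t}$. Take $b=3^k+1$, $v=4^k$ and $t=\ln\big(3\binom dk\big)$, and apply a union bound over $J$.

(b) There are at most $(4d)^k=e^L$ strings of weight at most $k$. If $n_0\ge3^wL$, Bernstein's inequality gives $(\hat f_P-f_P)^2=O(3^{|P|}L/n_0)$ for all $|P|\le w$, with probability at least $5/6$. So $n_0=O((S_w+1)L/\epsilon^2)$ makes their contribution to (8) at most $\epsilon^2/2$.

If $w<k$, use Fact 1 with $\gamma^2=\epsilon^2/(2N_{>w})$ and $\delta=1/6$. This takes $n_1=O(N_{>w}L^2/\epsilon^2)$ samples and bounds the rest of (8) by $\epsilon^2/2$. The storage is $m=dn_1$, and $N_{>w}\le4^k$. ∎

**Proof of Corollary 1.** Powers of $k$ and $L$ are $2^{o(k)}$. For $w=\lceil\alpha k\rceil$, Stirling's formula gives $N_w=\nu(\alpha)^{k+o(k)}$. The function $3^\alpha\nu(\alpha)$ increases on $[0,9/10]$, ending at $10$, while $\nu$ decreases on $[3/4,1]$. So for $\alpha\in[3/4,9/10]$,

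$$S_w=(3^\alpha\nu(\alpha))^{k+o(k)},\qquad N_{>w}=\nu(\alpha)^{k+o(k)}.$$

If $\nu(\alpha)>\mu$, the storage term in Theorem 1 is negligible, and $n^*(m)\ge(3^\alpha\nu(\alpha))^{k-o(k)}/\epsilon^2$. If $\nu(\alpha)<\mu$, the learner of Theorem 2(b) fits in the memory, and $n^*(m)\le(3^\alpha\nu(\alpha))^{k+o(k)}/\epsilon^2$. Continuity in $\alpha$, together with Theorem 2(a), settles every $\mu<4$.

For $\mu>4$, Theorem 2(b) with $w=0$ gives the upper bound. For the lower bound, every learner can be simulated by one that stores all $nd$ qubits. Theorem 1 with $m=nd$ and $w=\lceil3k/4\rceil$ gives $n\ge cN_w/(2k\epsilon^2)=4^{k-o(k)}/\epsilon^2$. ∎

## Discussion and Future Directions

In the range of Corollary 1, no compression of unlabeled quantum data achieves a better exponent than keeping some samples and measuring the others qubit by qubit. The lower bound uses only instances whose optimal predictor acts on $k$ qubits. It remains valid if the relevant positions are announced together with the labels, since the final measurement in the proof may depend on $J$.

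Several questions remain open. At constant $\epsilon$, our de Finetti step needs $d$ exponential in $k$, and we do not know whether $d=O(k)$ suffices. Our bounds locate the jump at $\mu=4$ only up to factors polynomial in $k\log d$. Finally, we assumed that all labels arrive at once. If they arrive in batches, later measurements can depend on earlier labels, and our lower bound does not apply.

## Appendix A. Proof of Lemma 1

The argument is an integration by parts in the manner of the van Trees inequality (Gill and Levit, 1995). That random observables keep a small norm under partial transposition also underlies the work of Aubrun and Lancien (2015).

**The prior.** For $k$-qubit strings with $1\le|P|\le w$, let $q_P=3^{|P|}/S_w$, so that $\sum_Pq_P=1$. Define

$$G=\sum_P\sqrt{q_P}\,g_PP,$$

where the $g_P$ are independent standard Gaussians. Since $w\ge2k/3$, we have $\binom kw\ge3^{k-w}$. Hence $q_P\le1/N_w\le3^{-k}$.

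We have $\mathbb E\tau(G^2)=1$, and Wick's formula gives $\mathbb E\tau(G^4)\le3$. By Hölder's inequality, $\mathbb E\tau|G|\ge1/\sqrt3$.

**Partial transposes.** Bandeira et al. (2023) prove the following for a centered Gaussian Hermitian $D\times D$ matrix $G$. If $\sigma^2=\|\mathbb EG^2\|$, and $v^2$ is the operator norm of the covariance matrix of its entries, then

$$\mathbb E\|G\|\le2\sigma+O\big(\sqrt{v\sigma}\,(\log D)^{3/4}\big).$$

Here $D=2^k$, $\sigma=1$ and $v^2=2^k\max_Pq_P\le(2/3)^k$. So $\mathbb E\|G\|=O(1)$.

A partial transpose only changes the signs of some Pauli strings, so each $G^{\mathsf T_U}$ is distributed as $G$. Comparison with the Frobenius norm shows that $g\mapsto\|G^{\mathsf T_U}\|$ is $(2/3)^{k/2}$-Lipschitz. Let $\|g\|_*=\max_U\|G^{\mathsf T_U}\|$. By Gaussian concentration,

$$\mathbb E\|g\|_*\le\mathbb E\|G\|+(2/3)^{k/2}\sqrt{2k\ln2}\le C_1$$

for an absolute constant $C_1\ge1$.

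**Truncation.** Set $r=1200C_1$, $K=80r$ and $\eta=40\epsilon$, and define

$$\chi(g)=\min\{1,\ \max\{0,\,2-\|g\|_*/r\}\}.$$

This function has compact support, and $|\nabla\chi|\le1/r$ almost everywhere. On its support, $\Theta=\eta G$ satisfies $\max_U\|\Theta^{\mathsf T_U}\|\le K\epsilon$, so (1) is a valid instance. Markov's inequality and Cauchy–Schwarz give

$$\mathbb E[\chi\,\tau|G|]\ge1/\sqrt3-\sqrt{C_1/r}\ge0.54 .$$

**Using accuracy.** Fix $J$. For the learner's output $O$, put $o_P=\tau\big(O\,(P^J)^{\mathsf T}\big)$. Then $\sum_Po_P^2\le1$ and $\operatorname{tr}(OF)=\sum_P\theta_Po_P$. Let $u_P(g)$ be the mean of $o_P$ on the instance (1). By (2), it is a polynomial in $g$.

With probability at least $2/3$, we have $\operatorname{tr}(OF)\ge\tau|\Theta|-2\epsilon$. We always have $\operatorname{tr}(OF)\ge-\tau|\Theta|$. So its mean is at least $\frac13\tau|\Theta|-2\epsilon$. Dividing by $\eta$ and integrating against $\chi$,

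$$\mathbb E\Big[\chi\sum_P\sqrt{q_P}\,g_Pu_P\Big]\ge0.18-0.05=0.13 .$$

By Gaussian integration by parts, the left side equals

$$\mathbb E\sum_P\sqrt{q_P}\,u_P\frac{\partial\chi}{\partial g_P}+\eta\,\mathbb E\Big[\chi\sum_Pq_P\frac{\partial u_P}{\partial\theta_P}\Big].$$

The first term is at most $1/r<0.03$.

For the second term, let $\{E^y_O\}$ be the learner's final measurement when the labels are $y$. Take $X(y)=\sum_Oo_PE^y_O$, with an integral if the outcomes are continuous. Then $\langle X\rangle=u_P$ and $X(y)^2\preceq\sum_Oo_P^2E_O^y$. Thus $(\partial u_P/\partial\theta_P)^2\le\mathcal F_P\,\mathbb E[o_P^2\mid g]$. By Cauchy–Schwarz,

$$0.1\le\eta\,\mathbb E\Big[\chi\Big(\sum_Pq_P^2\,\mathcal F_P(J,\eta G)\Big)^{1/2}\Big].$$

Average over $J$ and use the concavity of the square root. Since $\chi\le1$, some $g$ in the support of $\chi$ satisfies

$$\frac1{(400\epsilon)^2}\le\mathbb E_J\sum_Pq_P^2\,\mathcal F_P(J,\eta G)=\frac1{S_w}\sum_{j=1}^w\frac{3^jN_j}{S_w}\cdot3^j\,\bar{\mathcal F}_j(\eta G).$$

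The weights $3^jN_j/S_w$ sum to one, so some $j$ satisfies the claimed inequality with $\Theta=\eta G$. ∎
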